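# A SQUARE LAW FOR THE WORST-CASE NUMBER OF MINIMAL RESIDUAL ITERATIONS ON HERMITIAN INDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ipsen conjectured that indefinite matrices can produce larger minimal residual norms than definite ones because their eigenvalues have larger relative separations. We prove a precise form of this conjecture and determine, within a factor of ten, how many iterations indefiniteness can cost. Iterations are counted in exact arithmetic, for the worst right-hand side, and for any fixed tolerance $\epsilon\le 1/2$.

Let $A$ be non-singular and Hermitian. If $k$ iterations of MINRES suffice for the positive-definite matrix $|A|$, then $10k^2$ suffice for $A$, and $k(k+1)$ can be necessary. Nothing is assumed about the order, the condition number or the eigenvalue distribution. Likewise, if $k$ iterations of GMRES suffice for a normal matrix, then $5k^2$ iterations of LSQR suffice. Both results follow from a power law for positive-definite matrices: replacing $A$ by $A^s$, $s>1$, raises the count from $k$ to at most $O_s(k^s)$, and this exponent is optimal.

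**Key words.** MINRES, GMRES, LSQR, indefinite matrix, relative eigenvalue separation, Green function

**AMS subject classification.** 65F10, 41A50, 31A15

## 1. Introduction.

GMRES [21] and, for Hermitian matrices, MINRES [18] solve a linear system $Ax=b$ by minimizing the residual norm over a growing sequence of Krylov spaces. For normal matrices, Ipsen [13] bounded this norm from above and below by products of relative eigenvalue separations. From examples with one or two clusters she conjectured [13, §5.3] that indefinite matrices can produce larger residual norms than definite ones, the reason being that opposite signs enlarge these separations. Her analysis raises two questions. Do smaller relative separations always give smaller residuals? And how many iterations can the signs of the eigenvalues cost?

The usual answer to the second question is in terms of the condition number $\kappa$. At a fixed tolerance, $O(\sqrt\kappa)$ iterations suffice for a definite matrix, and $O(\kappa)$ for an indefinite matrix or for the normal equations [11]. These orders are optimal over all matrices with a given $\kappa$ [7], and they have been extended to spectra that avoid a sector [4]. However, this answer compares two upper bounds. In the presence of clusters and outliers the actual counts can be far below both [3]. Finer analyses treat particular eigenvalue configurations [2, 6] or are asymptotic [1, 9].

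We compare the counts themselves. Let $k_\epsilon(A)$ be the number of iterations needed to reduce the relative residual norm to $\epsilon\le1/2$ for every right-hand side. We prove that every non-singular Hermitian matrix satisfies

$$k_\epsilon(|A|)\le k_\epsilon(A)\le 10\,k_\epsilon(|A|)^2 .$$

We know of no earlier bound on $k_\epsilon(A)$ by any function of $k_\epsilon(|A|)$ alone. The obvious argument fails: if $p$ is small on the spectrum of $|A|$, then $p(z)p(-z)$ can still be arbitrarily large on the spectrum of $A$.

Our proof transforms the derivative of a logarithmic potential instead of the polynomial. To return from potentials to polynomials we use a result of Christiansen, Simon and Zinchenko [5]. It carries an error term for every gap in the spectrum, and we show that all these terms together cost only $O(k_\epsilon(|A|)^2)$ iterations.

**1.1. Overview.** In §2 we answer the first question for normal matrices with common eigenvectors. In §3 we prove the power law for positive-definite matrices. In §4 it is applied to indefinite matrices, normal equations, and eigenvalues on equally spaced rays. In §5 the count for an indefinite matrix is bounded, up to a logarithm, by a product of counts for its positive and negative eigenvalues. In §6 we show that the exponents are optimal. The auxiliary results from potential theory are proved in the Appendix, §7.

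**1.2. Notation.** All matrices are non-singular, $\|\cdot\|$ is the two-norm, and $|A|\equiv(A^*A)^{1/2}$. Throughout,

$$0<\epsilon\le 1/2,\qquad L\equiv\operatorname{arccosh}(1/\epsilon).$$

Let $\mathcal P_i$ be the set of polynomials of degree at most $i$ with $p(0)=1$. For $b\ne0$ and a compact set $\Sigma\not\ni0$ define

$$\rho_i(A,b)\equiv\min_{p\in\mathcal P_i}\frac{\|p(A)b\|}{\|b\|},\qquad M_i(\Sigma)\equiv\min_{p\in\mathcal P_i}\max_{\Sigma}|p|,\qquad k_\epsilon(\Sigma)\equiv\min\{i: M_i(\Sigma)\le\epsilon\}.$$

If $A$ is normal with spectrum $\Lambda$, then $\max_b\rho_i(A,b)=M_i(\Lambda)$ [12, 14]. Hence $k_\epsilon(A)=k_\epsilon(\Lambda)$.

A *band set* $F$ is a finite union of non-degenerate compact real intervals. Its *gaps* are the components of $(\mathbb R\cup\{\infty\})\setminus F$. Its equilibrium measure is $\omega_F$, and $g_F$ is the Green function of its complement with pole at $\infty$, extended by zero to $F$; see [20]. If $0\notin F$, then $v_F$ is the Green function with pole at $0$, and

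$$G(F)\equiv g_F(0)=v_F(\infty),\qquad W(F)\equiv\sum_{\text{gaps }J\not\ni 0}\ \max_J v_F .$$

For a measure $\nu$ on $\mathbb R$ and a measure $\mu$ on $[0,\infty)$ we write

$$U^\nu(z)\equiv\int\log|z-t|\,d\nu(t),\qquad N_\mu(x)\equiv\int\frac{x}{x+t}\,d\mu(t).$$

## 2. Smaller Relative Separations Give Smaller Residuals.

We show that relative separations decide exactly when one normal matrix is always at least as easy as another with the same eigenvectors.

**THEOREM 2.1.** *Let $A=Q\operatorname{diag}(\lambda_j)Q^*$ and $\hat A=Q\operatorname{diag}(\hat\lambda_j)Q^*$, where $Q$ is unitary. Then $\rho_i(\hat A,b)\le\rho_i(A,b)$ for all $b\neq0$ and all $i\ge1$ if and only if*

$$\frac{|\hat\lambda_l-\hat\lambda_j|}{|\hat\lambda_l|}\le\frac{|\lambda_l-\lambda_j|}{|\lambda_l|}\qquad\text{for all } j,l. \tag{2.1}$$

*Proof.* We may assume $Q=I$. Lagrange's identity gives

$$\min_c\|(I-cA)b\|^2=\frac1{2\|Ab\|^2}\sum_{j,l}|b_j|^2|b_l|^2|\lambda_j-\lambda_l|^2. \tag{2.2}$$

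If the only non-zero elements of $b$ are $b_j=1$ and $b_l\to\infty$, this tends to $|\lambda_l-\lambda_j|^2/|\lambda_l|^2$. Hence (2.1) is necessary.

Now assume (2.1). Fix $c\in\mathbb C$ and put

$$t_j\equiv|\lambda_j/\hat\lambda_j|^2,\qquad d_j\equiv|\hat\lambda_jb_j|^2,\qquad y_j\equiv\lambda_j^{-1}-c .$$

Condition (2.1), used for both orders of the indices, says that

$$|\hat\lambda_j^{-1}-\hat\lambda_l^{-1}|^2\le\min\{t_j,t_l\}\,|y_j-y_l|^2 .$$

The matrix with elements $\min\{t_j,t_l\}$ is positive semi-definite, because it is the Gram matrix of the indicator functions of the intervals $[0,t_j]$. So the cross terms can be dropped when $|y_j-y_l|^2$ is expanded, and (2.2) for $\hat A$ gives

$$\begin{aligned}
\|\hat Ab\|^2\min_{\hat c}\|(I-\hat c\hat A)b\|^2&\le\frac12\sum_{j,l}d_jd_l\min\{t_j,t_l\}|y_j-y_l|^2\\
&\le\sum_{j,l}d_jd_l\,t_j|y_j|^2=\|\hat Ab\|^2\,\|(I-cA)b\|^2 .
\end{aligned}$$

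Thus for every vector $b$ and every $c$ there is a $\hat c$ with $\|(I-\hat c\hat A)b\|\le\|(I-cA)b\|$.

Write the minimal residual for $A$ as $(I-c_1A)\cdots(I-c_iA)b$. Since $A$ and $\hat A$ commute, any factor can be moved to the front. It can then be replaced by a factor $I-\hat c\hat A$ without increasing the norm. Doing this for each factor in turn completes the proof. □

The inequality for the first iteration is a weighted version of the variance argument in the standard proof of Kirszbraun's extension theorem [15].

**EXAMPLE 1.** *The matrix $\hat A=|A|$ satisfies (2.1). Hence for every normal matrix, every right-hand side and every iteration,*

$$\rho_i(|A|,b)\le\rho_i(A,b). \tag{2.3}$$

*This special case also follows by replacing the zeros of the residual polynomial by their moduli.*

*If $A$ is positive-definite, then (2.1) holds for $\hat A=f(A)$ whenever $f>0$ is non-decreasing and $f(x)/x$ is non-increasing. This covers roots, positive shifts and the truncation of large eigenvalues. Related comparisons for shifts and for spectral preconditioners appear in [10] and [8].*

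## 3. A Power of the Matrix Costs the Same Power of the Count.

We now enlarge the relative separations by raising a positive-definite matrix to a power, and bound the resulting delay. Below, $\zeta$ is the Riemann zeta function.

**THEOREM 3.1.** *Let $A$ be Hermitian positive-definite and $s>1$. Then*

$$k_\epsilon(A^s)\le\lceil C_s\,k_\epsilon(A)^s\rceil,$$

*where*

$$C_s\equiv\frac{4^{s-1}+2^{s-1}\zeta(s)}{\gamma},\qquad\gamma\equiv\min\left\{\frac s{2^{s-1}},\frac{2^{s-1}}s\right\}.$$

*For $s=2$ the stronger bound $k_\epsilon(A^2)\le5\,k_\epsilon(A)^2$ holds.*

*Proof.* Let $k\equiv k_\epsilon(A)$ and let $a$ be the smallest eigenvalue. Lemma 7.1 in the Appendix provides points

$$0=c_0<a=\alpha_1<\beta_1\le c_1\le\alpha_2<\dots\le c_{k-1}\le\alpha_k<\beta_k$$

such that $E\equiv\bigcup_j[\alpha_j,\beta_j]$ contains the spectrum of $A$, and $\mu\equiv k\omega_E$ has mass one on each interval. Put $u\equiv kg_E$ and $N\equiv N_\mu$.

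The band set $F\equiv\{x^s:x\in E\}$ contains the spectrum of $A^s$. By Lemma 7.2,

$$k_\epsilon(A^s)\le\left\lceil\frac{L+W(F)}{G(F)}\right\rceil. \tag{3.1}$$

We bound $G(F)$ and $W(F)$ with a single trial measure.

*Step 1: The trial measure.* In the formula (7.1) for the Cauchy transform of $\mu/k$, raise every zero and every branch point to the power $s$:

$$\psi(z)\equiv\frac{\prod_{j=1}^{k-1}(z-c_j^s)}{\sqrt{\prod_{j=1}^k(z-\alpha_j^s)(z-\beta_j^s)}},\qquad \psi(z)\sim\frac1z\quad(z\to\infty).$$

Inside the $j$th interval of $F$, the numerator has $k-j$ negative factors and the product under the root has $2(k-j)+1$. So the boundary value of $\psi$ from above has argument $-\pi/2$. By Cauchy's formula, $\psi(z)=\int d\nu(t)/(z-t)$, where $d\nu=|\psi(t)|\,dt/\pi$ is a probability measure on $F$. The potential $U\equiv U^\nu$ is continuous, is constant on each interval of $F$, and has derivative $\psi$ on the rest of the real line.

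Let $D(x,t)\equiv(x^s-t^s)/(x-t)$, extended by continuity to $x=t$, and define

$$w(x)\equiv s\prod_{j=1}^k\frac{D(x,c_{j-1})}{\sqrt{D(x,\alpha_j)D(x,\beta_j)}},\qquad x\ge0 .$$

Since $D(x,c_0)=x^{s-1}$, we have $w(0)=0$. Comparing $\psi$ with (7.1) gives, apart from finitely many $x>0$,

$$\frac d{dx}U(x^s)=\frac1k\,w(x)\,u'(x),\qquad d\nu(x^s)=\frac1k\,w(x)\,d\mu(x). \tag{3.2}$$

*Step 2: The function $w$ is non-decreasing.* With $x/t=e^{2y}$,

$$\partial_t\partial_x\log D=\frac{s^2(xt)^{s-1}}{(x^s-t^s)^2}-\frac1{(x-t)^2}=\frac1{4xt}\left(\frac{s^2}{\sinh^2sy}-\frac1{\sinh^2y}\right)\le0 .$$

Hence $D(x,c)/D(x,t)$ is non-decreasing in $x$ when $0\le c\le t$. The claim follows from $c_{j-1}\le\alpha_j<\beta_j$.

*Step 3: A lower bound for $w$.* Write $D(x,t)=(x+t)^{s-1}\phi\big(|x-t|/(x+t)\big)$, where

$$\phi(y)\equiv\frac s{2^s}\int_{-1}^1(1+y\tau)^{s-1}d\tau,\qquad\phi(0)=\frac s{2^{s-1}},\qquad\phi(1)=1 .$$

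The function $\phi$ is monotone on $[0,1]$, because $z^{s-1}$ is either convex or concave. Fix $x>0$. As $t$ increases from $0$ to $\infty$, the argument of $\phi$ falls from $1$ to $0$ and then returns to $1$. So the total upward variation of $\log\phi$ is $\log(1/\gamma)$.

The intervals $[c_{j-1},\beta_j]$ do not overlap, and neither do the intervals $[c_{j-1},\alpha_j]$. Therefore all factors $\phi$ in $w(x)$ together contribute at least $\gamma$. For the remaining factors, (7.1) at $z=-x$ gives

$$\frac{N(x)}k=\prod_{j=1}^k\frac{x+c_{j-1}}{\sqrt{(x+\alpha_j)(x+\beta_j)}}.$$

Consequently

$$w(x)\ge s\gamma\,\big(N(x)/k\big)^{s-1}. \tag{3.3}$$

*Step 4: The bound for $G(F)$.* If $y\in E$ then $u(y)=0$, and integration by parts in (3.2) gives

$$U(0)-U(y^s)=\frac1k\int_0^yu\,dw .$$

Since $u\ge0$ and $w$ is non-decreasing, *the restriction of $U$ to $F$ is non-increasing*. In particular its maximum is $U(a^s)$. Lemma 7.3(i) and (7.3) imply

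$$G(F)\ge\frac1k\int_0^au\,dw\ge\frac L{ka}\int_0^aw(x)\,dx. \tag{3.4}$$

By (7.2), $N(x)\ge x/(4a)$ on $[0,a]$. With (3.3) this yields

$$L/G(F)\le4^{s-1}k^s/\gamma .$$

*Step 5: The bound for $W(F)$.* Let $F_j$ be the union of the first $j$ intervals of $F$. The function $m(x)\equiv\mu([0,x])$ is continuous and satisfies $N\ge m/2$. By (3.2) and (3.3),

$$\nu(F_j)\ge\frac{s\gamma}{k^s}\int_a^{\beta_j}N^{s-1}d\mu\ge\frac{s\gamma}{k^s}\int_0^j\Big(\frac m2\Big)^{s-1}dm=\frac\gamma{2^{s-1}}\Big(\frac jk\Big)^s. \tag{3.5}$$

The gaps that do not contain $0$ are the non-empty intervals $(\beta_j^s,\alpha_{j+1}^s)$. For such a gap, Lemma 7.3(ii) gives $\omega_F(F_j)\ge\nu(F_j)$, because $U$ is non-increasing on $F$. Lemma 7.4 then gives $v_F\le G(F)/\nu(F_j)$ in the gap. Summing over $j$,

$$W(F)/G(F)\le2^{s-1}\zeta(s)\,k^s/\gamma .$$

Together with (3.1) and Step 4, this proves the first assertion.

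*Step 6: The case $s=2$.* Here $w=2N/k$. From (3.4) and (7.2),

$$G(F)\ge\frac L{k^2}\int_0^1\frac{y\,dy}{1+y}=\frac{(1-\log2)L}{k^2}.$$

By symmetry, the integral of $x/(x+t)$ over $[a,\beta_j]^2$ with respect to $\mu\times\mu$ equals $j^2/2$. So (3.5) improves to $\nu(F_j)\ge(j/k)^2$. Hence

$$\frac{L+W(F)}{G(F)}\le\left(\frac1{1-\log2}+\frac{\pi^2}6\right)k^2<5k^2.\qquad\square$$

Therefore the exponent suggested by $\kappa(A^s)=\kappa(A)^s$ governs the worst-case counts of every positive-definite matrix, including those for which the condition number bound is a gross overestimate.

## 4. Indefiniteness and Normal Equations Cost a Square.

We apply the power law to matrices that are not definite.

**THEOREM 4.1.** *If $A$ is Hermitian then*

$$k_\epsilon(|A|)\le k_\epsilon(A)\le10\,k_\epsilon(|A|)^2 .$$

*If $A$ is normal and its eigenvalues lie on $m\ge2$ equally spaced rays from the origin, then*

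$$k_\epsilon(|A|)\le k_\epsilon(A)\le m\lceil C_m\,k_\epsilon(|A|)^m\rceil .$$

*Proof.* The lower bounds follow from (2.3). For the upper bounds, note that $A^m=\xi|A|^m$ for a scalar $\xi$ of modulus one. In the Hermitian case $m=2$ and $\xi=1$. If $p\in\mathcal P_i$ then $p(z^m/\xi)\in\mathcal P_{mi}$, so $k_\epsilon(A)\le m\,k_\epsilon(|A|^m)$. Now apply Theorem 3.1. □

Some restriction on the arguments of the eigenvalues is necessary. The unitary matrix of order $n$ in [13, Example 2] needs $n$ iterations, although $|A|=I$.

Next consider LSQR [19], which is equivalent to conjugate gradients on the normal equations. Its relative residual norm in iteration $i$ is $\rho_i(AA^*,b)$.

**COROLLARY 4.2.** *If $A$ is normal then the worst-case number of LSQR iterations satisfies*

$$k_\epsilon(AA^*)\le5\,k_\epsilon(A)^2 .$$

*Proof.* Apply Theorem 3.1 to $AA^*=|A|^2$ and use (2.3). □

For general matrices the advantage of GMRES over the normal equations can be arbitrarily large [17]. Corollary 4.2 shows that an advantage which is more than quadratic requires a non-normal matrix.

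The square law also holds for an individual right-hand side, provided it has no tiny components. This includes the model problem of [13, §5], where $A$ is diagonal of order $n$ and $b$ is the vector of all ones, when $\epsilon\le\min\{1/4,1/n\}$.

**COROLLARY 4.3.** *Let $A$ be Hermitian and $\epsilon\le1/4$. Suppose the orthogonal projection of $b$ onto each eigenspace of $|A|$ is either zero or has norm at least $\sqrt\epsilon\,\|b\|$. If $\rho_k(|A|,b)\le\epsilon$ then $\rho_{20k^2}(A,b)\le\epsilon$.*

*Proof.* Discard the eigenspaces of $|A|$ that are orthogonal to $b$. On the remaining eigenvalues, the residual polynomial for $|A|$ has modulus at most $\sqrt\epsilon$. Apply Theorem 4.1 with tolerance $\sqrt\epsilon$, and square the resulting polynomial. □

The next example shows that some assumption on $b$ is needed.

**EXAMPLE 2.** *Let $A$ be diagonal with eigenvalues $\pm R^j$, $0\le j\le m$, where $R>1$. Let $b$ have elements $1$ at $\pm1$, and $\delta R^{-j}$ at $\pm R^j$ for $j\ge1$. The polynomial $1-z$ shows that $\rho_1(|A|,b)\le\delta\sqrt m$.*

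*By symmetry, the minimal residual polynomial for $A$ in iteration $2m$ can be taken to be $1+z^2h(z^2)$ with $\deg h<m$. Fix $m$ and $\delta>0$, and let $R\to\infty$. The residual is bounded, so $h(R^{2j})=O(R^{-j})$ for $1\le j\le m$. Lagrange interpolation at these points gives $h(1)\to0$. Hence $\rho_{2m}(A,b)\to1$.*

## 5. The Counts for the Two Signs Multiply.

We refine the square law for matrices where one side of the spectrum is much easier than the other. Let $A$ be Hermitian with eigenvalues $\lambda_j$, and define

$$a\equiv\min_j|\lambda_j|,\qquad\Lambda_\pm\equiv\{a\}\cup\{|\lambda_j|:\pm\lambda_j>0\},\qquad k_\pm\equiv k_\epsilon(\Lambda_\pm).$$

Thus $k_+$ and $k_-$ are the counts for two definite problems with the same smallest eigenvalue.

**THEOREM 5.1.** *If $A$ is Hermitian then*

$$\max\{k_+,k_-\}\le k_\epsilon(A)\le k_+k_-\big(40+16\log(k_+k_-)\big).$$

*Proof.* Both sets $\Lambda_\pm$ lie in the spectrum of $|A|$, so (2.3) gives the lower bound.

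Apply Lemma 7.1 to $\Lambda_\pm$ to obtain sets $E_\pm$ and measures $\mu_\pm$. The band set $F\equiv E_+\cup(-E_-)$ contains the spectrum of $A$. Let $\nu$ be the measure that Lemma 7.5 builds from $\mu_+$ and $\mu_-$. By (7.5), its potential attains its maximum over $F$ at $a$ or $-a$. Lemma 7.3(i), (7.2) and (7.3) give

$$G(F)\ge\frac L{k_+k_-}\int_0^1\frac{y\,dy}{2(1+y)}\ge\frac L{7k_+k_-}. \tag{5.1}$$

To bound $W(F)$, let $x\notin F$ lie to the right of exactly $j\ge1$ of the $k_+$ intervals of $E_+$. Put $E_1\equiv E_+\cup[0,x]$ and $\mu_1\equiv k_+\omega_{E_1}$. Then $\mu_1([0,x])\ge j$ by (7.4).

Let $\tilde\nu$ be the measure that Lemma 7.5 builds from $\mu_1$ and $\mu_-$. It is supported on $F\cup[0,x]$. By (7.5), its potential is constant on $[0,x]$ and is no larger on the rest of this set. Also $N_{\mu_-}(t)\ge t/(4x)$ on $[0,x]$, by (7.2) and $a\le x$. Lemmas 7.3(ii) and 7.6 therefore give

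$$\omega_{F\cup[0,x]}([0,x])\ge\tilde\nu([0,x])\ge\frac1{k_+k_-}\int_0^x\frac t{4x}\,d\mu_1(t)\ge\frac j{16k_+k_-}.$$

By Lemma 7.4, $v_F(x)\le16k_+k_-G(F)/j$. The same argument applies on the negative axis. The cases $j=k_+$ and $j=k_-$ cover the gap that contains $\infty$. Summing the two harmonic series,

$$W(F)/G(F)\le16k_+k_-\big(2+\log(k_+k_-)\big).$$

The theorem follows from this bound, (5.1) and Lemma 7.2. □

By Theorem 2.1, the upper bound remains valid if the negative eigenvalues are rotated onto any other ray from the origin.

Adding the point $a$ to the side that lacks it has a limited effect. Let $\Lambda'$ be the set of moduli on that side, and $\tau a$ its smallest element. As in the proof of Lemma 7.1, choose $p\in\mathcal P_{k_\epsilon(\Lambda')}$ with $|p|\le\epsilon$ on $\Lambda'$ and all zeros in $[\tau a,\infty)$. Then $\tau a\,|p'(0)|\ge1-p(\tau a)\ge1/2$. The polynomial

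$$\Big(1-\frac za\Big)\,\frac{p(z)-1}{p'(0)\,z}\;p(z)^m$$

equals $1$ at $0$, vanishes at $a$, and has modulus at most $3\tau\epsilon^m$ on $\Lambda'$. Hence

$$k_\epsilon(\Lambda'\cup\{a\})\le\left(2+\left\lceil\frac{\log 3\tau}{\log(1/\epsilon)}\right\rceil\right)k_\epsilon(\Lambda').$$

## 6. The Exponents Cannot Be Improved.

We construct clustered spectra that attain the exponents in §§3–5 at every tolerance.

For a set $S$ of $i+1$ distinct non-zero points, Lagrange interpolation at $0$ gives

$$M_i(S)\ge\frac1{\ell(S)},\qquad\ell(S)\equiv\sum_{x\in S}\ \prod_{y\in S,\,y\ne x}\frac{|y|}{|y-x|}.$$

The summands are the reciprocals of the products in [13, Theorem 5.2]; see also [16]. In particular,

$$\ell(S)<2\quad\text{implies}\quad k_\epsilon(S)\ge|S|. \tag{6.1}$$

**THEOREM 6.1.** *Let $k\ge1$ and $s\ge1$, and let $\xi_1,\dots,\xi_m$ be distinct numbers of modulus one. There is a finite set $\Lambda\subset(0,\infty)$ with $k_\epsilon(\Lambda)\le k$ such that $\Sigma\equiv\{\xi_hx^s:x\in\Lambda,\ 1\le h\le m\}$ satisfies*

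$$k_\epsilon(\Sigma)\ge\prod_{j=1}^{k-1}\Big(1+\frac{ms}j\Big)\ge\frac{k^{ms}}{\Gamma(ms+1)}.$$

*Proof.* We construct sets $\Lambda_j$, polynomials $p_j\in\mathcal P_j$ with $|p_j|<\epsilon$ on $\Lambda_j$, and sets $S_j\subset\{\xi_hx^s:x\in\Lambda_j,\ 1\le h\le m\}$ with $\ell(S_j)<2$. Start with $\Lambda_1=\{1\}$, $p_1=1-z$ and $S_1=\{\xi_1\}$.

Given stage $j$, let $n_j\equiv|S_j|$ and $r\equiv\lceil sn_j/j\rceil$. Obtain $\Lambda_{j+1}$ by adding the cluster

$$x_l\equiv R\,(1+l\delta R^{-j}),\qquad1\le l\le r .$$

Obtain $S_{j+1}$ by adding all $mr$ points $\xi_hx_l^s$, and put $p_{j+1}(z)\equiv p_j(z)(1-z/R)$.

As $R\to\infty$, $|p_{j+1}(x_l)|$ tends to $l\delta$ times the modulus of the leading coefficient of $p_j$. Fix $\delta>0$ so small that these limits are less than $\epsilon$. Then $|p_{j+1}|<\epsilon$ on $\Lambda_{j+1}$ for large $R$.

Now consider $\ell(S_{j+1})$ as $R\to\infty$. Each old summand is multiplied by $1+o(1)$. In a new summand, the old points contribute $O(R^{-sn_j})$, the new points on the same ray contribute $O(R^{j(r-1)})$, and those on other rays contribute $O(1)$. Since $j(r-1)<sn_j$, the new summands tend to zero. Hence $\ell(S_{j+1})<2$ for large $R$.

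By construction $n_{j+1}\ge n_j(1+ms/j)$, so (6.1) gives the first inequality with $\Lambda=\Lambda_k$. The product equals $\Gamma(k+ms)/(\Gamma(k)\Gamma(ms+1))$, and the second inequality follows from the logarithmic convexity of $\Gamma$. □

Taking $m=1$ shows that the exponent in Theorem 3.1 is optimal, and taking $s=1$ does the same for Theorem 4.1. For the square laws the constants are also close.

**COROLLARY 6.2.** *For every $k\ge1$ and $0<\epsilon\le1/2$,*

$$k(k+1)\le\max\{k_\epsilon(A): A\text{ Hermitian},\ k_\epsilon(|A|)\le k\}\le10k^2,$$

$$\tfrac12k(k+1)\le\max\{k_\epsilon(AA^*): A\text{ normal},\ k_\epsilon(A)\le k\}\le5k^2 .$$

*Proof.* The upper bounds were proved in §4. Theorem 6.1 with $m=1$, $\xi_1=1$ and $s=2$ gives a set $\Lambda$ whose set of squares $\Sigma$ has $k_\epsilon(\Sigma)\ge k(k+1)/2$. This proves the second lower bound. On a set symmetric about $0$, passing to the even part of a polynomial does not increase its maximum modulus. So $k_\epsilon(\Lambda\cup-\Lambda)=2k_\epsilon(\Sigma)$, which proves the first. □

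The product in Theorem 5.1 is attained as well.

**EXAMPLE 3.** *Given integers $m,r\ge1$, let $S=\{1,T,\dots,T^{m-1}\}$ with $T$ so large that $\ell(S)<2$. Let $A$ have the eigenvalues in $S$ together with*

$$-jR\,(1+l\delta/R),\qquad1\le j\le r-1,\quad1\le l\le m .$$

*Then $k_+\le m$. For small $\delta>0$ and large $R$, the polynomial $(1-z)\prod_{j<r}(1-z/(jR))$ shows that $k_-\le r$. As $R\to\infty$, the summands of $\ell$ for the negative eigenvalues are $O(R^{-m}R^{m-1})$, and the others tend to those of $\ell(S)$. By (6.1), $k_\epsilon(A)\ge mr$ for large $R$.*

We do not know whether the logarithm in Theorem 5.1 can be removed, or whether the exponent $m$ in Theorem 4.1 suffices for $m\ge3$ rays that are not equally spaced.

## 7. Appendix.

We use the classical formula for the equilibrium measure of a band set [22]. Its Cauchy transform is $q(z)/\sqrt{H(z)}$, where $H$ is the monic polynomial whose zeros are the endpoints of the components, and $q$ is monic with one zero in each bounded gap. Its density is $|q|/(\pi\sqrt{|H|})$.

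The equilibrium and trial measures in this paper have densities with at worst inverse square root singularities. Their potentials are therefore continuous. On the real line each potential is an integral of the real part of the Cauchy transform.

First we enclose a positive spectrum in as many intervals as there are iterations.

**LEMMA 7.1.** *Let $\Lambda\subset(0,\infty)$ be finite, $a\equiv\min\Lambda$ and $k\equiv k_\epsilon(\Lambda)$. There are points*

$$a=\alpha_1<\beta_1\le c_1\le\alpha_2<\dots\le c_{k-1}\le\alpha_k<\beta_k$$

*such that $E\equiv\bigcup_j[\alpha_j,\beta_j]$ contains $\Lambda$, and $\mu\equiv k\omega_E$ has mass one on each $[\alpha_j,\beta_j]$. With $u\equiv kg_E$,*

$$\int\frac{d\mu(t)}{z-t}=\frac{k\prod_{j=1}^{k-1}(z-c_j)}{\sqrt{\prod_{j=1}^k(z-\alpha_j)(z-\beta_j)}}, \tag{7.1}$$

$$N_\mu(x)\ge\frac x{2(x+a)},\qquad x\ge0, \tag{7.2}$$

*and every continuous non-decreasing function $w$ with $w(0)=0$ satisfies*

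$$\int_0^au\,dw\ge\frac La\int_0^aw(x)\,dx. \tag{7.3}$$

*Proof.* Choose $p\in\mathcal P_k$ with $|p|\le\epsilon$ on $\Lambda$. Replacing each zero $\theta$ by $\max\{|\theta|,a\}$ does not increase $|p|$ on $[a,\infty)$. After this change, $\Sigma\equiv\{x\ge a:|p(x)|\le\epsilon\}$ is an infinite compact set containing $\Lambda$, and $0<M\equiv M_k(\Sigma)\le\epsilon$.

Let $R\in\mathcal P_k$ attain $M$. By the alternation theorem, $R$ takes the values $\pm M$ alternately at $k+1$ points of $\Sigma$. So it has $k$ simple zeros $a<\theta_1<\dots<\theta_k$. Put $P\equiv R/M$. The set $E\equiv P^{-1}([-1,1])$ contains $\Sigma$ and consists of $k$ non-overlapping real intervals, each of equilibrium measure $1/k$, and

$$u=\log\big|P+\sqrt{P^2-1}\big|;$$

see [5, Proposition 3.7, Theorem 3.8]. Differentiation gives (7.1), where the $c_j$ are the zeros of $P'$. Since $P$ decreases strictly on $(-\infty,\theta_1]$, the first alternation point is $\alpha_1$. Hence $\alpha_1\ge a$, and $a\in E$ forces $\alpha_1=a$.

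For $x\ge0$,

$$N_\mu(x)=\frac{x\,|P'(-x)|}{\sqrt{P(-x)^2-1}}\ge\sum_j\frac x{x+\theta_j}\ge\frac x{x+a}\sum_j\frac a{\theta_j}.$$

Now (7.2) follows from

$$\sum_j\frac a{\theta_j}\ge1-\prod_j\Big(1-\frac a{\theta_j}\Big)=1-R(a)\ge\frac12 .$$

Finally, $u$ is concave on $[0,a]$, because it differs from $U^\mu$ by a constant. Also $u(0)=\operatorname{arccosh}(1/M)\ge L$ and $u(a)=0$. So $u(x)\ge L(1-x/a)$, and integration by parts gives (7.3). □

Next we convert Green functions into iteration counts. The result and its proof are those of [5, (1.8)], in the form we need.

**LEMMA 7.2.** *If $F$ is a band set and $0\notin F$, then $k_\epsilon(F)\le\lceil(L+W(F))/G(F)\rceil$.*

*Proof.* Let $i$ be the stated bound. Let $R\in\mathcal P_i$ attain $M\equiv M_i(F)$, let $d$ be its degree, and put $F'\equiv R^{-1}([-M,M])\supset F$. The following facts are proved in [5, Theorems 3.3, 3.4, 3.8, Proposition 3.7].

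- The set $F'$ is real, and $M=1/\cosh(d\,g_{F'}(0))$.
- The measure $d\,\omega_{F'}$ has mass at most one in each gap of $F$, and no mass in the gap containing $0$.
- Either $d=i$, or $d=i-1$ and the gap containing $\infty$ contains neither $0$ nor a point of $F'$.

The function $g_F-g_{F'}$ is continuous on the Riemann sphere, vanishes on $F$, and is superharmonic elsewhere. Hence it is the Green potential of the part of $\omega_{F'}$ outside $F$. Evaluation at $0$ gives

$$d\,g_{F'}(0)=d\,G(F)-d\int_{F'\setminus F}v_F\,d\omega_{F'}\ge i\,G(F)-W(F).$$

When $d=i-1$, we have used that the gap containing $\infty$ adds nothing to the integral but adds at least $v_F(\infty)=G(F)$ to $W(F)$. The right side is at least $L$, so $M\le\epsilon$. □

The next lemma extracts two bounds from a trial measure. If $F_1$ is a union of components of a band set $F$, let $\chi$ be its harmonic measure. This is the continuous function on the sphere that equals $1$ on $F_1$, equals $0$ on $F\setminus F_1$, and is harmonic elsewhere. It satisfies $0\le\chi\le1$ and $\chi(\infty)=\omega_F(F_1)$.

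**LEMMA 7.3.** *Let $\nu$ be a probability measure on a band set $F$, with continuous potential $U\equiv U^\nu$.*

*(i) If $0\notin F$ then $G(F)\ge U(0)-\max_FU$.*

*(ii) Let $F_1$ be a union of components of $F$. If $U(x)\ge U(y)$ for all $x\in F_1$ and $y\in F\setminus F_1$, then $\omega_F(F_1)\ge\nu(F_1)$.*

*Proof.* (i) The function $U-\max_FU-g_F$ is harmonic outside $F$, including at $\infty$, and is non-positive on $F$. Apply the maximum principle.

(ii) The harmonic measure $\chi$ of $F_1$ is superharmonic near $F_1$ and subharmonic near $F\setminus F_1$. By the Riesz decomposition,

$$\chi=\chi(\infty)+U^{\tau_2}-U^{\tau_1},$$

with positive measures $\tau_1$ on $F_1$ and $\tau_2$ on $F\setminus F_1$. Their masses are equal because $\chi$ is harmonic at $\infty$. Fubini's theorem gives

$$\nu(F_1)=\int\chi\,d\nu=\chi(\infty)+\int U\,d\tau_2-\int U\,d\tau_1\le\chi(\infty).\qquad\square$$

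Now we show that a gap contributes little to $W(F)$ if much equilibrium measure lies between it and the origin.

**LEMMA 7.4.** *Let $F$ be a band set and $x>0$, with $0,x\notin F$. Then*

$$\omega_F([0,x])\le\omega_{F\cup[0,x]}([0,x])\le\frac{G(F)}{v_F(x)}. \tag{7.4}$$

*Proof.* Let $\chi$ be the harmonic measure of the component $[0,x]$ of $F\cup[0,x]$. By the maximum principle it dominates the harmonic measure of the part $F\cap[0,x]$ of $F$. This gives the first inequality.

For the second it suffices to show that $G(F)\ge h\,\chi(\infty)$ whenever $0<h<v_F(x)$. This is clear if $h\le G(F)$. Otherwise the open set $\{v_F>h\}$ is bounded, symmetric about the real axis, and disjoint from $F$. It is connected, because by the maximum principle each component contains the pole $0$.

Join $0$ to $x$ by a polygonal path in this set, and fold the path into the closed upper half-plane. Together with its mirror image it forms a closed curve $\mathcal C$ on which $v_F>h$. This curve has winding number $\pm1$ about every point of $(0,x)\setminus\mathcal C$. So the component $O$ of its complement that contains $\infty$ does not meet $[0,x]$.

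The function $v_F-h\chi$ is harmonic in $O\setminus F$, non-negative on $\mathcal C$, and zero on $F\cap O$. It tends to $+\infty$ at $0$. By the minimum principle it is non-negative at $\infty$. □

The last two lemmas are needed only in §5. The first combines two equilibrium measures by multiplying their Cauchy transforms.

**LEMMA 7.5.** *Let $E_1\subset[0,\infty)$ and $E_2\subset(0,\infty)$ be band sets, and $k_1,k_2>0$. Put $\mu_j\equiv k_j\omega_{E_j}$, $u_j\equiv k_jg_{E_j}$ and $N_j\equiv N_{\mu_j}$. Let $k_1k_2\,\nu$ be the sum of the measure $N_2\,d\mu_1$ and the reflection about $0$ of the measure $N_1\,d\mu_2$. Then $\nu$ is a probability measure on $E_1\cup(-E_2)$, and*

$$\begin{aligned}
k_1k_2\big(U^\nu(0)-U^\nu(y)\big)&=\int_0^yu_1\,dN_2,\qquad y\in E_1,\\
k_1k_2\big(U^\nu(0)-U^\nu(-y)\big)&=\int_0^yu_2\,dN_1,\qquad y\in E_2 .
\end{aligned} \tag{7.5}$$

*Both right sides are non-negative and non-decreasing in $y$.*

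*Proof.* Integrate the identity

$$\frac t{t+r}\,\frac1{z-t}+\frac r{t+r}\,\frac1{z+r}=\frac z{(z-t)(z+r)}$$

with respect to $d\mu_1(t)\,d\mu_2(r)$. This gives

$$k_1k_2\int\frac{d\nu(t)}{z-t}=z\int\frac{d\mu_1(t)}{z-t}\int\frac{d\mu_2(r)}{z+r}.$$

Letting $z\to\infty$ shows that $\nu$ has mass one. Taking real parts of boundary values gives, apart from finitely many $y>0$,

$$k_1k_2\frac d{dy}U^\nu(y)=u_1'(y)N_2(y),\qquad k_1k_2\frac d{dy}U^\nu(-y)=u_2'(y)N_1(y).$$

Integrate by parts, using $N_j(0+)=0$ and $u_j=0$ on $E_j$. The last assertion holds because $u_j\ge0$ and $N_j$ is increasing. □

**LEMMA 7.6.** *If $[0,x]$ is a component of a band set $E\subset[0,\infty)$, then*

$$\int_0^xt\,d\omega_E(t)\ge\frac x4\,\omega_E([0,x]).$$

*Proof.* Let $[\alpha_l,\beta_l]$, $1\le l\le r$, be the other components in increasing order. Let $z_l$ be the zero of the Cauchy transform of $\omega_E$ in the gap just before $\alpha_l$. On $(0,x)$ the density of $\omega_E$ is $\pi^{-1}\sqrt{(x-t)/t}\;h(t)$, where $h(t)=1/(x-t)$ if $r=0$, and otherwise

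$$h(t)=\frac{z_1-t}{x-t}\;\frac1{\sqrt{(\alpha_r-t)(\beta_r-t)}}\;\prod_{l=1}^{r-1}\frac{z_{l+1}-t}{\sqrt{(\alpha_l-t)(\beta_l-t)}}.$$

Every factor is positive and increasing on $(0,x)$. By Chebyshev's integral inequality, the mean of $t$ with respect to this density is at least its mean with respect to $\sqrt{(x-t)/t}$, which is $x/4$. □
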